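\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cone}{\cS_{+}}

\title{A Classification of Matrix Structures \\ for Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

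\begin{document}
\maketitle

\begin{abstract}
The AdaReg framework derives AdaGrad and the Online Newton Step from a potential function and a set of admissible preconditioners. Its analysis of AdaGrad needs the preconditioners to decrease over time, which was known to happen when the set comes from a matrix algebra. We determine all convex cones containing the identity for which it happens. Each is a direct sum of blocks of three kinds: diagonal matrices with bounds on the ratios of their entries, convex subcones of a Lorentz cone, and unconstrained real, complex or quaternionic matrices. For the Online Newton Step the list is the same, and convexity need not be assumed. For AdaGrad, dropping convexity can affect only the Lorentz blocks. We also prove that monotonicity is necessary for AdaReg to satisfy AdaGrad's regret bound. This rules out banded, Toeplitz and Kronecker structures. The ratio-constrained blocks, on the other hand, give new algorithms whose regret is optimal up to an absolute constant.
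\end{abstract}

\section{Introduction}

An online convex optimization algorithm picks points $x_1,x_2,\ldots$ in a convex set $\cX$. Once $x_t$ is picked, it pays $f_t(x_t)$ for a convex function $f_t$ and observes $g_t=\nabla f_t(x_t)$. It is judged by its regret,
\[
R_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in\cX}\sum_{t=1}^T f_t(x)~.
\]
Adaptive methods such as AdaGrad \citep{duchi,mcmahan} and the Online Newton Step (ONS) of \citet{hazan} step along $-H_tg_t$, where the preconditioner $H_t$ is computed from the gradients seen so far. \citet{gks} showed that both follow one rule, which they named AdaReg:
\[
H_t\in\argmin_{H\in\cH}\Big\{\sum_{s=1}^t\|g_s\|_H^2+\Phi(H)\Big\}~.
\]
The potential $\Phi$ selects the algorithm, and the set $\cH$ selects its full, diagonal or scalar version. They closed by asking whether the framework extends to richer structures $\cH$, which would capture dependencies between parameters at a low cost.

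Many such structures have since been used in optimizers, among them Kronecker products \citep{shampoo} and banded matrices \citep{sonew}. The obstacle to analyzing them through AdaReg is \emph{monotonicity}: the proof of AdaGrad's bound needs $H_t\preceq H_{t-1}$. \citet{xie} asked which cones $\cH$ guarantee this (their Question~1). They proved that the positive definite part of a matrix algebra does. They also gave a counterexample for $2\times2$ Kronecker factors and a numerical one for $3\times3$ tridiagonal matrices. \citet{kovalev} works under a related sufficient condition, a subspace closed under matrix functions. To our knowledge, no general necessary condition was known.

In this paper we classify the monotone cones that contain the identity. The classification is complete for ONS. For AdaGrad it is complete among convex cones, and for other cones it is complete up to the shape of blocks whose matrices have only two eigenvalues. We assume no linearity or smoothness of $\cH$. We further show that a cone is monotone exactly when AdaReg satisfies AdaGrad's regret bound on it, so the classification describes the algorithm itself.

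The answer to the question of \citeauthor{gks} has two sides. The negative side is that, apart from the two-eigenvalue blocks, a monotone structure with $q$ parameters is block diagonal in a fixed basis, with blocks of size $O(\sqrt q)$. The positive side is that per-coordinate step-sizes can be linked by any system of inequalities $h_i\le\kappa_{ij}h_j$. They may be ordered, or vary slowly along a graph, or have a bounded spread. We give an algorithm that competes with the best preconditioner in any such cone within a factor of $4$.

Several ingredients come from other areas. Sufficiency is a matrix form of the lattice argument of \citet{topkis78}, using a join of ellipsoids that appears in \citet{allamigeon}. Jordan algebras are known to arise from positive linear projections \citep{effros} and from Gaussian models that are linear in both the covariance and its inverse \citep{jensen}. The work closest to our necessity proof is that of \citet{nemeth13,nemeth14}. They characterize convex sets with an order-preserving \emph{Euclidean} projection by lattice-like operations, and show that no proper such set has interior in a simple Jordan algebra of rank at least three. Lemmas~\ref{lem:tangent}(ii) and~\ref{lem:rigid} are versions of their ideas for tangent sets. We need to find the Jordan algebra inside an arbitrary closed cone, and then to pass from tangent sets to the cone itself.

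\paragraph{Notation.}
We write $\cS$ for the symmetric $d\times d$ matrices and $\cone$ for the positive definite ones. We set $A\bullet B=\Tr(A\tr B)$ and $\|x\|_H^2=\Tr(x\tr Hx)$, and $\|\cdot\|$ is the spectral norm. Scalar functions act on $\cS$ through the eigenvalues, and $W=W_+-W_-$ is the splitting into positive and negative parts. A projection is a symmetric idempotent matrix. A \emph{resolution} is a family of nonzero, mutually orthogonal projections with sum $I$. We write $\cH^{-1}=\{H^{-1}:H\in\cH\}$.

A \emph{Jordan algebra} is a subspace of $\cS$ that contains $I$ and is closed under squaring. Appendix~\ref{app} states the classical facts we use about these algebras and about convex sets.

Any $H,K\in\cone$ can be written as $H=B\diag(h)B\tr$ and $K=B\diag(k)B\tr$ with $B$ invertible. Their \emph{join} and \emph{meet} are
\[
H\vee K=B\diag(\max\{h,k\})B\tr~,\qquad H\wedge K=B\diag(\min\{h,k\})B\tr~.
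\]
These do not depend on $B$, since
\begin{equation}\label{eq:join}
H\vee K=H+H^{1/2}\big(H^{-1/2}KH^{-1/2}-I\big)_+H^{1/2}~,\qquad H\wedge K=H+K-H\vee K~.
\end{equation}

\section{Monotone Adaptive Regularization}

A \emph{structure} is a relatively closed set $\cH\subseteq\cone$ that contains $I$ and is closed under multiplication by positive scalars. We consider the potentials
\[
\Phi_0(H)=-\log\det H~,\qquad \Phi_p(H)=\tfrac1p\Tr(H^{-p})\quad(0<p\le1)~.
\]
Thus $\Phi_0$ gives ONS and $\Phi_1$ gives AdaGrad. For $G\in\cone$ let
\[
\ell_G(H)=G\bullet H+\Phi_p(H)~.
\]
The sublevel sets of $\ell_G$ are compact in $\cone$, locally uniformly in $G$, so $\ell_G$ has a minimizer over $\cH$. When the minimizer is unique we call it $P(G)$. We say that $\cH$ is \emph{monotone for $\Phi_p$} if
\[
G\preceq G'\quad\Longrightarrow\quad P(G')\preceq P(G)
\]
whenever both sides are defined. This holds, in particular, if some rule for breaking ties makes the minimizer decreasing in $G$.

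Three kinds of structure appear in the classification.
\begin{itemize}
\item A \emph{ratio cone} is a set $\{\diag(h): h>0,\ h_i\le\kappa_{ij}h_j\text{ for all }i,j\}$ with $\kappa_{ij}\in[1,\infty]$. The diagonal and scalar structures are the extreme cases.
\item A \emph{rank-two cone} is a structure inside the span of $I,\Gamma_1,\ldots,\Gamma_n$, where $n\ge2$, the $\Gamma_i$ are symmetric, $\Gamma_i^2=I$, and $\Gamma_i\Gamma_j=-\Gamma_j\Gamma_i$ for $i\ne j$. The matrix $y_0I+\sum_i y_i\Gamma_i$ has eigenvalues $y_0\pm(\sum_{i\ge1} y_i^2)^{1/2}$ with equal multiplicities. The positive definite part of the span is therefore a Lorentz cone. Every structure of $2\times2$ matrices is of this kind.
\item A \emph{full cone} consists of all matrices $X\oplus\cdots\oplus X$, with a fixed number of copies, where $X$ is a positive definite Hermitian $r\times r$ matrix over $\reals$, $\mathbb C$ or the quaternions, written in real form, and $r\ge3$.
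\end{itemize}
Direct sums are taken in a suitable orthonormal basis. Their summands vary independently, and any of the three kinds may be absent. Our main result is the following.

\begin{theorem}\label{thm:main}
For a structure $\cH$, the following are equivalent.
\begin{enumerate}[nosep,label=(\alph*)]
\item $\cH$ is monotone for the ONS potential $\Phi_0$.
\item $\cH$ is convex and is monotone for the AdaGrad potential $\Phi_1$.
\item $B\cH B\tr$ is monotone for $\Phi_1$, for every invertible matrix $B$.
\item $\cH$ is closed under $\vee$ and $\wedge$.
\item $\cH$ is a direct sum of a ratio cone, convex rank-two cones and full cones.
\end{enumerate}
Moreover, if $\cH$ is monotone for some $\Phi_p$ with $0\le p\le1$, then (e) holds with the word ``convex'' removed.
\end{theorem}

For $p=0$, the matrix $P(G)$ is the Gaussian maximum likelihood estimate of the precision matrix in the model $\cH$, given the sample covariance $G$. That problem is invariant under congruence, so the condition $I\in\cH$ is only a normalization. The theorem therefore also lists all closed, scale-invariant Gaussian models in which the fitted covariance increases with the sample covariance.

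\subsection{Regret bounds}

Algorithm~1 is AdaReg with the AdaGrad potential, for a parameter with $k$ columns that share one preconditioner. The case $k=1$ is the original algorithm. A general $k$ is AdaReg on $\reals^{dk}$ with $H$ repeated $k$ times, as in one-sided Shampoo \citep{xie}.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{Parameters:} structure $\cH$, compact convex $\cX\subset\reals^{d\times k}$, $x_1\in\cX$, $\eta>0$, $G_0=\eps I\succ0$\\
For $t=1,\ldots,T$:
\begin{enumerate}[nosep,label=(\arabic*)]
\item Play $x_t$, observe $g_t$, and set $G_t=G_{t-1}+g_tg_t\tr$
\item Choose $H_t\in\argmin_{H\in\cH}\{G_t\bullet H+\eta^2\Tr(H^{-1})\}$
\item Set $x_{t+1}=\argmin_{x\in\cX}\|x-(x_t-H_tg_t)\|_{H_t^{-1}}$
\end{enumerate}
\end{minipage}}\\[1ex]
Algorithm 1: AdaReg over a structure $\cH$.
\end{center}

The best preconditioner in hindsight is measured by
\[
N(G)=\inf_{H\in\cH}\sqrt{(G\bullet H)\Tr(H^{-1})}=\tfrac12\inf_{H\in\cH}\big\{G\bullet H+\Tr(H^{-1})\big\}~.
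\]
For $\cH=\cone$ this is $\Tr(G^{1/2})$, and \eqref{eq:adagrad} below is the usual bound for AdaGrad.

\begin{theorem}\label{thm:regret}
Fix a structure $\cH$, numbers $\eta,b>0$, and any rule for breaking ties. Then $\cH$ is monotone for $\Phi_1$ if and only if Algorithm~1 satisfies
\begin{equation}\label{eq:adagrad}
R_T\le\Big(\eta+\frac{b^2}{2\eta}\Big)N(G_T)
\end{equation}
for all $k$, $\eps$, $x_1$, all domains of diameter at most $b$ in the spectral norm, and all convex losses.
\end{theorem}

For the new structures, a variant of the algorithm gives a bound in a smaller norm. For $x\in\reals^d$ define, as in \citet{xie},
\[
\|x\|_{\cH}^2=\sup_{H\in\cH}\frac{x\tr H^{-1}x}{\Tr(H^{-1})}~.
\]

\begin{theorem}\label{thm:new}
Let $\cH$ satisfy the conditions (a)--(e), let $P$ be its minimizer for $\Phi_1$, and let $\cX=\{x\in\reals^d:\|x\|_\cH\le\rho\}$. With $\theta_t=\sum_{s\le t}g_s$ and $x_1=0$, the iterates
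\[
x_{t+1}=-\rho\,P\big(G_t+\theta_t\theta_t\tr\big)\,\theta_t
\]
lie in $\cX$ and satisfy $R_T\le4\rho N(G_T)$. If $\cH$ is a ratio cone, then for any vectors $g_1,\ldots,g_T$, every algorithm has expected regret at least $\rho N(\sum_tg_tg_t\tr)/\sqrt2$ on the losses $\pm g_t\cdot x$ with independent uniform signs.
\end{theorem}

\subsection{Familiar structures}

\begin{corollary}\label{cor}
The following hold for both $\Phi_0$ and $\Phi_1$.
\begin{enumerate}[nosep,label=(\roman*)]
\item Let $\cH$ or $\cH^{-1}$ equal $\cK\cap\cone$ for a subspace $\cK\subseteq\cS$ containing $I$. Then $\cH$ is monotone if and only if $\cK$ is a Jordan algebra. In particular, a sparsity pattern is monotone if and only if its graph is a disjoint union of cliques. Toeplitz matrices are not monotone for $d\ge3$.
\item Kronecker products of two factors of size at least two are not monotone.
\item Let $\cH$ be monotone and span a space of dimension $q$. In a fixed orthonormal basis, $\cH$ is block diagonal, and each block has size at most $4\sqrt q$ or is a rank-two cone. Replacing each rank-two cone by the multiples of its identity increases $N(G)$ by a factor of at most $\sqrt2$.
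\end{enumerate}
\end{corollary}

\section{Lattice $\Rightarrow$ Monotonicity}

We begin with the sufficient conditions. The first lemma does not use that $I\in\cH$.

\begin{lemma}\label{lem:topkis}
If $\cH$ is closed under $\vee$ and $\wedge$, then it is monotone for $\Phi_0$ and $\Phi_1$.
\end{lemma}
\begin{proof}
Let $G\preceq G'$, $H=P(G)$ and $K=P(G')$. The pairs $(H,K)$ and $(H\vee K,H\wedge K)$ have the same sum, the same sum of inverses and the same product of determinants. Hence, for $p\in\{0,1\}$,
\[
\big[\ell_G(H\vee K)-\ell_G(H)\big]+\big[\ell_{G'}(H\wedge K)-\ell_{G'}(K)\big]=(G-G')\bullet(H\vee K-H)\le0~.
\]
Both brackets are nonnegative, so both vanish. Uniqueness gives $H=H\vee K\succeq K$.
\end{proof}

\begin{lemma}\label{lem:list}
Condition (e) implies condition (d).
\end{lemma}
\begin{proof}
The operations act block by block, so we treat each summand. On diagonal matrices they are the entrywise maximum and minimum, which preserve $h_i\le\kappa_{ij}h_j$. By \eqref{eq:join} and (J1), they preserve the positive definite part of any Jordan algebra. This covers the full cones.

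Let $H,K$ lie in a convex rank-two cone. By (J1), $H^{-1/2}KH^{-1/2}$ lies in the span of $I$ and the $\Gamma_i$, so its eigenvalues take at most two values $\lambda_1\le\lambda_2$. Unless $\lambda_1<1<\lambda_2$, we have $\{H\vee K,H\wedge K\}=\{H,K\}$. In the remaining case put $\beta=(\lambda_2-1)/(\lambda_2-\lambda_1)$ and $\alpha=1-\beta\lambda_1$. Both lie in $(0,1)$, and $\max\{1,\lambda_i\}=\alpha+\beta\lambda_i$ for $i=1,2$. Therefore $H\vee K=\alpha H+\beta K$ and $H\wedge K=(1-\alpha)H+(1-\beta)K$ belong to the cone.
\end{proof}

\section{Monotonicity $\Rightarrow$ Decomposition}

In Lemmas~\ref{lem:regular}--\ref{lem:full}, $p\in[0,1]$ is fixed, $\cH$ is a structure that is monotone for $\Phi_p$, and $\cJ$ is the linear span of $\cH$. We have $\nabla\Phi_p(H)=-H^{-(p+1)}$. The Hessian of $\Phi_p$ is positive definite, since its eigenvalues are divided differences of $x\mapsto-x^{-(p+1)}$.

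For every structure,
\begin{equation}\label{eq:basic}
P\big(H^{-(p+1)}\big)=H\ \ (H\in\cH)~,\qquad P(c^{p+1}G)=c^{-1}P(G)~,\qquad G\bullet P(G)=\Tr\big(P(G)^{-p}\big)~.
\end{equation}
The first identity holds because $H$ is the unconstrained minimizer. The second follows by rescaling, and the third by differentiating $\ell_G(sP(G))$ at $s=1$.

\begin{lemma}\label{lem:regular}
The map $P$ is defined on all of $\cone$ and is locally Lipschitz. It is the gradient of $F(G)=\min_{H\in\cH}\ell_G(H)$.
\end{lemma}
\begin{proof}
The function $F$ is concave, and every minimizer is a supergradient. So $P$ is defined and equals $\nabla F$ wherever $F$ is differentiable. Suppose that $P(G)$ and $P(G')$ are defined and $c^{-1}G\preceq G'\preceq cG$. Monotonicity and \eqref{eq:basic} give
\[
c^{-1}P(G)\preceq P(G')\preceq cP(G)~.
\]
As $P$ is locally bounded, it is Lipschitz on the part of its domain inside any compact subset of $\cone$. By (C1), $F$ has a single supergradient at every point.
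\end{proof}

\subsection{Commuting preconditioners}

\begin{lemma}\label{lem:ratio}
Let $e_1,\ldots,e_r$ be a resolution, $\Lambda=\{h:\sum_ih_ie_i\in\cH\}$, and $\kappa_{ij}=\sup_{h\in\Lambda}h_i/h_j\in[1,\infty]$. Then
\[
\Lambda=\{h>0:\ h_i\le\kappa_{ij}h_j\text{ for all }i,j\}~.
\]
\end{lemma}
\begin{proof}
We first show that $\Lambda$ is closed under entrywise minima and maxima. Let $H,K\in\cH$ be diagonal in a common orthonormal basis.

Let $C=H\wedge K=\diag(c)$, $G=C^{-(p+1)}$ and $Q=P(G)$. Since $G$ dominates $H^{-(p+1)}$ and $K^{-(p+1)}$, we have $Q\preceq H,K$, and so $Q_{ii}\le c_i$. By Jensen's inequality,
\[
G\bullet Q\le\sum_ic_i^{-p}\le\sum_iQ_{ii}^{-p}\le\Tr(Q^{-p})~.
\]
The two ends are equal by \eqref{eq:basic}, so $Q_{ii}=c_i$ for all $i$. For each $i$, one of the positive semidefinite matrices $H-Q$ and $K-Q$ thus has a zero $(i,i)$ entry, and hence a zero $i$th row. It follows that $Q=C$, so $C\in\cH$.

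Now let $C=H\vee K$, with $c$, $G$ and $Q$ defined in the same way. Then $Q\succeq H,K$, so $Q_{ii}\ge c_i$ and $(Q^{-1})_{ii}\le1/c_i$. Since $x^p$ is concave,
\[
G\bullet Q\ge\sum_ic_i^{-p}\ge\sum_i\big((Q^{-1})_{ii}\big)^p\ge\Tr(Q^{-p})~,
\]
and $Q=C$ follows as before.

The rest is the standard representation of a sublattice \citep{topkis76}. Let $h$ satisfy the inequalities and let $0<\delta<1$. For each pair $i,j$, scale invariance gives $u^{ij}\in\Lambda$ with $u^{ij}_j=h_j$ and $u^{ij}_i\ge(1-\delta)h_i$. The vector $\min_j\max_iu^{ij}$ belongs to $\Lambda$ and lies between $(1-\delta)h$ and $h$. As $\cH$ is relatively closed, $h\in\Lambda$.
\end{proof}

The inequalities in the lemma immediately give two closure properties.
\begin{enumerate}[label=(P\arabic*)]
\item If $H,K\in\cH$ commute and $s\in[0,1]$, then $(1-s)H+sK$ and $H^{1-s}K^s$ lie in $\cH$.
\item If $H\in\cH$ and $\chi:\reals\to\reals$ is nondecreasing and $1$-Lipschitz, then $\exp(\chi(\log H))\in\cH$.
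\end{enumerate}

\subsection{Tangent sets}

To handle matrices that do not commute, we magnify $\cH$ around a point $C\in\cH$. Call a direction $Y$ \emph{feasible} if $C+tY\in\cH$ for all small $t>0$.

\begin{lemma}\label{lem:tangent}
For each $C\in\cH$ there is a closed convex set $\cT_C\subseteq\cJ$ with the following properties.
\begin{enumerate}[nosep,label=(\roman*)]
\item $\cT_C$ contains all feasible directions, and $\cT_C+\reals C=\cT_C$. For each $Y\in\cT_C$ there are $t_n\downarrow0$ and $H_n\in\cH$ with $H_n=C+t_nY+o(t_n)$.
\item If $Y$ and $Y+D$ lie in $\cT_C$ and $D$ commutes with $C$, then $Y+D_+$ and $Y-D_-$ lie in $\cT_C$.
\item If $\cT_C=\cJ$, then $C$ is an interior point of $\cH$ in $\cJ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G=C^{-(p+1)}$, and let $L:\cS\to\cS$ be the Hessian of $\Phi_p$ at $C$. Define
\[
\Pi_t(Y)=\frac{P(G-tLY)-C}{t}\in\cJ~.
\]
These maps vanish at $0$. By Lemma~\ref{lem:regular}, they are uniformly Lipschitz on each bounded set once $t$ is small. By the Arzel\`a--Ascoli theorem, along some sequence $t_n\downarrow0$ they converge locally uniformly to a continuous map $\Pi$ on $\cS$. Let $\cT_C$ be the set of $Z$ whose distance to $(\cH-C)/t_n$ tends to zero. This set is closed, and it contains the feasible directions and the range of $\Pi$.

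For bounded $Z$, Taylor's formula gives
\[
\ell_{G-tLY}(C+tZ)-\ell_{G-tLY}(C)=t^2\big(\tfrac12Z\bullet LZ-Z\bullet LY\big)+O(t^3)~.
\]
Passing to the limit, $\Pi(Y)$ is a nearest point to $Y$ in $\cT_C$ for the inner product $Y\bullet LZ$. By (C2), $\cT_C$ is convex. It contains the line $\reals C$, so it is invariant under translation along that line. This proves (i).

If $W$ commutes with $C$, then $LW=(p+1)C^{-(p+2)}W$. This has two consequences. First, $LC=(p+1)G$, so invariance along $C$ gives
\begin{equation}\label{eq:balance}
(\Pi(Z)-Z)\bullet G=0\qquad\text{for all }Z~.
\end{equation}
Second, if $W\succeq0$ commutes with $C$, then $LW\succeq0$, and monotonicity gives $\Pi(Y+W)\succeq\Pi(Y)$ for all $Y$.

For (ii), put $Z=Y+D_+=(Y+D)+D_-$ and $E=\Pi(Z)-Z$. Since $\Pi$ fixes $Y$ and $Y+D$, both $E+D_+$ and $E+D_-$ are positive semidefinite. Work in an orthonormal basis that diagonalizes $C$ and $D$. For each $i$, one of $D_+,D_-$ has a zero $i$th row, so $E_{ii}\ge0$. By \eqref{eq:balance}, every $E_{ii}$ is zero. The corresponding matrix $E+D_\pm$ then has a zero $i$th row, and so does $E$. Hence $E=0$ and $Z\in\cT_C$. For $Z=Y-D_-$, apply the same argument to $E=Z-\Pi(Z)$.

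For (iii), $\Pi$ is the identity on $\cJ$. Choose $n$ so that $\|\Pi_{t_n}(Y)-Y\|\le\frac12$ on the unit ball of $\cJ$. For $Z\in\cJ$ with $\|Z\|\le\frac12$, the map $Y\mapsto Y-\Pi_{t_n}(Y)+Z$ sends this ball to itself. Brouwer's theorem gives $Y$ with $\Pi_{t_n}(Y)=Z$, so $C+t_nZ\in\cH$.
\end{proof}

\begin{lemma}\label{lem:jordan}
If $C\in\cH$ commutes with all of $\cH$, then $\cT_C$ has nonempty interior in $\cJ$. The space $\cJ$ is a Jordan algebra.
\end{lemma}
\begin{proof}
By (P1), $H-C$ is feasible for every $H\in\cH$. The convex set $\cT_C$ also contains $0$ and $C$, so its affine hull is $\cJ$. This proves the first claim.

Let $Y$ be an interior point of $\cT_I$ and let $W\in\cJ$. Lemma~\ref{lem:tangent}(ii), applied to a small positive multiple of $W$, shows that $W_+\in\cJ$. Hence $(W-\lambda I)_+\in\cJ$ for all real $\lambda$. These matrices span all functions of $W$, so $W^2\in\cJ$.
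\end{proof}

We now use the terminology of Appendix~\ref{app}: the algebra $\cJ$ is a direct sum of \emph{simple blocks}, and a \emph{frame} is a resolution by minimal projections of $\cJ$. The next lemma shows that a block of rank at least two can carry very few constraints.

\begin{lemma}\label{lem:rigid}
Suppose that $\cT_C$ has nonempty interior in $\cJ$. Let $z$ be a sum of at least two mutually orthogonal minimal projections from one simple block, and let the range of $z$ lie in one eigenspace of $C$. Then $\cT_C+\reals z=\cT_C$.
\end{lemma}
\begin{proof}
The matrix $z$ is a linear combination of sums of two of these projections, so we may assume that $z=e+f$. Let $Y_0$ be a boundary point of $\cT_C$ with a unique supporting hyperplane, and let $U$ be the outer normal there. By (C3), it is enough to show that $U\bullet z=0$.

Take $w$ as in (J4). It anticommutes with $e-f$, so $u=\cos\phi\,(e-f)+\sin\phi\,w$ satisfies $u^2=z$ for every $\phi$. Choose $\phi$ with $U\bullet u=0$. Then $e'=(z+u)/2$ and $f'=(z-u)/2$ are orthogonal projections in $\cJ$. They commute with $C$, and
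\[
U\bullet e'=U\bullet f'=\nu~,\qquad\text{where }\nu=\tfrac12U\bullet z~.
\]
Suppose that $\nu\ne0$, and let $s$ be a small number with the sign of $\nu$. The directions $s(e'-2f')$ and $s(f'-2e')$ have negative inner product with $U$. By (C3), $\cT_C$ contains
\[
Y=Y_0+s(e'-2f')\qquad\text{and}\qquad Y+D=Y_0+s(f'-2e')~,
\]
where $D=3s(f'-e')$. The point $Y_0+sz=Y+3sf'$ equals $Y+D_+$ if $s>0$ and $Y-D_-$ if $s<0$. It lies in $\cT_C$ by Lemma~\ref{lem:tangent}(ii). But $U\bullet(sz)=2s\nu>0$, a contradiction.
\end{proof}

\subsection{Splitting into blocks}

\begin{lemma}\label{lem:split}
$\cH$ is the direct sum of a ratio cone and of monotone structures, one spanning each simple block of $\cJ$ of rank at least two.
\end{lemma}
\begin{proof}
Let $z_1,\ldots,z_m$ be the identities of the simple blocks, and let $\kappa_{ij}$ be the constants of Lemma~\ref{lem:ratio} for this resolution. We claim that $\kappa_{ij}=\infty$ if $i\ne j$ and block $i$ or block $j$ has rank at least two.

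Suppose that $\kappa_{ij}<\infty$. Put $c_l=\min\{\kappa_{lj},\kappa_{ij}\}$ and $C=\sum_lc_lz_l$. The inequalities $\kappa_{lj}\le\kappa_{ll'}\kappa_{l'j}$ and $\kappa_{ll'}\ge1$ show that $C\in\cH$. Also $c_i/c_j=\kappa_{ij}$. Since $C$ commutes with $\cJ$, Lemmas~\ref{lem:jordan} and~\ref{lem:rigid} show that $\cT_C$ contains $Y=z_i$ or $Y=-z_j$. Take $H_n=C+t_nY+o(t_n)$ in $\cH$.

In each block, the eigenvalues of $\log H_n$ lie in an interval of length $o(t_n)$. Let $\chi_n$ be continuous, with slope $0$ on the union of these $m$ intervals and slope $1$ elsewhere. By (P2), $\exp(\chi_n(\log H_n))$ belongs to $\cH$, and it has the form $\sum_lh_lz_l$. The function $\chi_n(x)-x$ varies by only $o(t_n)$. Therefore
\[
\log(h_i/h_j)=\log\kappa_{ij}+\gamma t_n+o(t_n)~,
\]
where $\gamma$ is $1/c_i$ or $1/c_j$. For large $n$ this contradicts the definition of $\kappa_{ij}$, proving the claim.

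Let $V_0$ be the sum of the ranges of the $z_l$ that belong to blocks of rank one, and let $V_1,V_2,\ldots$ be the ranges of the other $z_l$. Let $H\in\cJ\cap\cone$, write it in a frame, and apply Lemma~\ref{lem:ratio} to that frame. The frame refines $z_1,\ldots,z_m$. By the claim, each finite constraint therefore involves two projections within a single $V_a$. The identity satisfies all constraints. So $H\in\cH$ if and only if, for each $a$, the matrix that equals $H$ on $V_a$ and $I$ on $V_a^\perp$ lies in $\cH$.

Thus $\cH=\bigoplus_a\cH_a$ for structures $\cH_a$ on $V_a$. Each $\cH_a$ is monotone, because $\ell_G$ is a sum over the summands. By Lemma~\ref{lem:ratio}, $\cH_0$ is a ratio cone.
\end{proof}

\subsection{Blocks of rank at least three}

\begin{lemma}\label{lem:full}
If $\cJ$ is simple and has rank $r\ge3$, then $\cH=\cJ\cap\cone$.
\end{lemma}
\begin{proof}
In any frame, $2e_1=(e_1+e_2)+(e_1+e_3)-(e_2+e_3)$. By Lemmas~\ref{lem:jordan} and~\ref{lem:rigid}, $\cT_I$ is therefore invariant along every minimal projection, so $\cT_I=\cJ$. By Lemma~\ref{lem:tangent}(iii), $I$ is an interior point of $\cH$ in $\cJ$.

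Let $\kappa$ be the infimum of the constants $\kappa_{ij}$ with $i\ne j$, over all frames. We have just shown that $\kappa>1$. By Lemma~\ref{lem:ratio}, every matrix in $\cJ\cap\cone$ with condition number at most $\kappa$ lies in $\cH$. It remains to prove that $\kappa=\infty$.

Suppose not, and choose frames $(e_i^{(n)})$ with $\kappa^{(n)}_{12}\to\kappa$. A subsequence converges to a resolution of size $r$ in $\cJ$, which must be a frame. Let $e$ be its first element, and put $z=I-e$ and $C=\kappa e+z$. Then $C\in\cH$. However, $C$ is not an interior point, since it is the limit of the matrices
\[
\big(\kappa_{12}^{(n)}+\tfrac1n\big)e_1^{(n)}+\big(I-e_1^{(n)}\big)\notin\cH~.
\]

Let $\mathcal O$ be the set of $Y\in\cJ$ whose quadratic form is negative definite on the range of $e$ and positive definite on the range of $z$. It is open in $\cJ$ and contains $z-e$. For $Y\in\mathcal O$ and small $t>0$, a Schur complement shows that
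\[
C+tY-I=(\kappa-1)e+tY\succ0~,\qquad\kappa I-C-tY=(\kappa-1)z-tY\succ0~.
\]
So $Y$ is feasible, and $\mathcal O\subseteq\cT_C$. By Lemma~\ref{lem:rigid}, $\cT_C$ is invariant along $z$. It is also invariant along $C$, and hence along $z-e$. Every $Y\in\cJ$ satisfies $Y+s(z-e)\in\mathcal O$ for large $s$. Thus $\cT_C=\cJ$, contradicting Lemma~\ref{lem:tangent}(iii).
\end{proof}

\subsection{Completing the classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last assertion follows from Lemmas~\ref{lem:split} and~\ref{lem:full} and from (J5). Summands of a convex cone are convex, so (b) implies (e). Lemma~\ref{lem:list} shows that (e) implies (d). Condition (d) is invariant under congruence, so by Lemma~\ref{lem:topkis} it implies (a) and (c). The cones in (e) are convex, so (e) also implies (b).

It remains to show that (a) and (c) each force convexity, for then each implies (e). Let $H,K\in\cH$ and consider the structure $H^{-1/2}\cH H^{-1/2}$. Under (c), it is monotone for $\Phi_1$. Under (a), it is monotone for $\Phi_0$, because a congruence preserves the matrix order and changes $\Phi_0$ by a constant. It contains the commuting matrices $I$ and $H^{-1/2}KH^{-1/2}$. By (P1) it contains the segment between them, so $\cH$ contains the segment between $H$ and $K$.
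\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) If $\cK$ is a Jordan algebra, then $\cK\cap\cone$ is closed under inversion, $\vee$ and $\wedge$, and Lemma~\ref{lem:topkis} applies. Conversely, let $\cH$ be monotone and $A\in\cK\cap\cone$. By (P1), $A^s\in\cK$ for $s\in[0,1]$. The map $s\mapsto A^s$ is analytic, so $A^2\in\cK$. Adding multiples of $I$ extends this to all $A\in\cK$.

A sparsity pattern is closed under squaring exactly when edges $ij$ and $jl$ with $i\ne l$ force the edge $il$. For $d\ge3$, the Toeplitz matrix with ones in its two off-diagonal corners and zeros elsewhere has a square that is not Toeplitz.

(ii) Let $D$ and $D'$ have the form $\diag(2,1,\ldots,1)$. By Lemma~\ref{lem:ratio}, a monotone structure containing $D\otimes I$ and $I\otimes D'$ contains their entrywise maximum. Its diagonal entries with indices $(1,1),(1,2),(2,1),(2,2)$ are $2,2,2,1$, so it is not a Kronecker product.

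(iii) A full cone of $r\times r$ matrices over $\reals$, $\mathbb C$ or the quaternions has blocks of size $r$, $2r$ or $4r$. Its dimension is $r(r+1)/2$, $r^2$ or $2r^2-r$, respectively. This gives the bound $4\sqrt q$. In a rank-two cone, replacing $H$ by $\lambda_{\min}(H)I$ does not increase $G\bullet H$ and at most doubles $\Tr(H^{-1})$.
\end{proof}

\section{Monotonicity $\Leftrightarrow$ AdaGrad's Regret Bound}

In this section $p=1$. The function $N$ is concave. Wherever $P(G)$ is defined, $\frac12P(G)$ is a supergradient of $N$, and by \eqref{eq:basic},
\[
N(G)=G\bullet P(G)=\Tr\big(P(G)^{-1}\big)~.
\]
Algorithm~1 uses $H_t=\eta P(G_t)$ whenever $P(G_t)$ is defined.

\subsection{The cost of non-monotonicity}

Many tiny gradients can move the iterate anywhere while barely changing $G_t$. An adversary can use this to charge the algorithm for every increase of $H_t^{-1}$, with no refund for the decreases.

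\begin{lemma}\label{lem:worst}
Let $\cH$ be any structure and let $\eta,b>0$. Let $G^1\preceq\cdots\preceq G^m$ be points at which $P$ is defined. Put $A_0=0$, $A_j=P(G^j)^{-1}$ and
\[
V=\sum_{j=1}^m\Tr\big((A_j-A_{j-1})_+\big)~.
\]
For every $\delta>0$ there is an instance with $k=d$, diameter $b$ and linear losses on which Algorithm~1, however it breaks ties, has $\|G_T-G^m\|\le\delta$ and
\[
R_T\ge\eta N(G^m)+\frac{b^2}{2\eta}V-\delta~.
\]
\end{lemma}
\begin{proof}
Multiplying $G^j$ by $(1+\tau)^j$ with $\tau$ small, we may assume that the chain is strictly increasing. Fix $\beta\in(0,b)$ and $G^0=\eps I\prec G^1$.

We first refine the chain. Cut each segment $[G^{j-1},G^j]$ into $M$ equal parts. Move each new point by at most $M^{-2}$ to a point where $P$ is defined; such points are dense by (C1). For large $M$ the new chain is increasing. Its value of $V$ is no smaller, because $W\mapsto\Tr(W_+)$ is subadditive. We keep the same notation for the new chain.

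The increments $D_j=G^j-G^{j-1}$ satisfy $\max_j\|D_j\|=O(1/M)$ and $\sum_j\|D_{j+1}-D_j\|=O(1/M)$, and the $P(G^j)$ are bounded independently of $M$. By concavity, and since $N(\eps I)=d\sqrt\eps$,
\begin{equation}\label{eq:riemann}
\frac12\sum_{j=1}^mD_j\bullet P(G^j)\ge\frac12\sum_{j=1}^{m-1}D_{j+1}\bullet P(G^j)-O(1/M)\ge N(G^m)-d\sqrt\eps-O(1/M)~.
\end{equation}

Let $\cX$ consist of the $d\times d$ matrices within distance $(b-\beta)/2$ of $\cX_0=\{x\in\cS:0\preceq x\preceq\beta I\}$. Its diameter is $b$. Let $E_j$ be the projection onto the range of $(A_j-A_{j-1})_+$, and let $E_{m+1}=0$. Start at $x_1=\beta E_1=\beta I$. Phase $j$ consists of one round with gradient $D_j^{1/2}$, followed by $n$ rounds with gradient
\[
\frac{A_j(y_j-\beta E_{j+1})}{\eta n}~,\qquad\text{where }y_j=\beta E_j-\eta P(G^j)D_j^{1/2}~.
\]

Let $n\to\infty$. Throughout phase $j$ we have $G_t=G^j+O(1/n)$. The minimizer at $G^j$ is unique, so by compactness $H_t\to\eta A_j^{-1}$, uniformly over the phase. In the limit, the iterate jumps from $\beta E_j$ to $y_j$ and then moves at constant speed to $\beta E_{j+1}$. This path stays within $O(M^{-1/2})$ of $\cX_0$, so the projection onto $\cX$ is inactive for large $M$ and $n$. The loss of phase $j$ tends to
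\[
\beta D_j^{1/2}\bullet E_j+\frac1{2\eta}\Big(\|y_j\|_{A_j}^2-\|\beta E_{j+1}\|_{A_j}^2\Big)
=\frac\eta2D_j\bullet P(G^j)+\frac{\beta^2}{2\eta}A_j\bullet(E_j-E_{j+1})~.
\]
Summation by parts gives $\sum_jA_j\bullet(E_j-E_{j+1})=\sum_j(A_j-A_{j-1})\bullet E_j=V$. The comparator $0\in\cX$ has zero loss. The lemma follows from \eqref{eq:riemann} by taking $\beta$ close to $b$ and $\eps$ small, then $M$ large, and then $n$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Suppose that \eqref{eq:adagrad} always holds. Apply Lemma~\ref{lem:worst} with $m=2$ and let $\delta\to0$. We get $V\le N(G^2)$, that is,
\[
\Tr(A_1)+\Tr\big((A_2-A_1)_+\big)\le\Tr(A_2)~.
\]
Hence $(A_2-A_1)_-=0$, and $P(G^2)\preceq P(G^1)$.

The converse follows the argument of \citet{gks}. Let $\cH$ be monotone, and put $A_0=0$ and $A_t=P(G_t)^{-1}$. Concavity gives $\frac12\|g_t\|_{H_t}^2\le\eta(N(G_t)-N(G_{t-1}))$. Let $x^\star$ be the best comparator. By (M) and summation by parts,
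\[
R_T\le\eta N(G_T)+\frac1{2\eta}\sum_{t=1}^T(A_t-A_{t-1})\bullet(x_t-x^\star)(x_t-x^\star)\tr~.
\]
Each $A_t-A_{t-1}$ is positive semidefinite, so the sum is at most $b^2\Tr(A_T)=b^2N(G_T)$.
\end{proof}

The failure of \eqref{eq:adagrad} can be unbounded, even for a simple linear structure. Let
\[
\cH^{-1}=\big\{\diag\big(a,\tfrac{a+c}2,c\big):a,c>0\big\}~,\qquad G=\diag(u^2,1,v^2)~,\qquad 0<u,v\le1~.
\]
The minimizer is unique. It has $a/c=u/v$ and $(a+c)^2=\frac23(2+(u+v)^2)$, so $1<a+c\le2$ and $N(G)\le3$. Start with $v=2u$ very small, and repeatedly multiply the smaller of $u,v$ by $4$. Each step raises one of $a,c$ from a third of $a+c$ to two thirds, while $a+c$ increases. So each step adds at least $\frac13$ to $V$. By Lemma~\ref{lem:worst}, the regret can be arbitrarily large while $N(G_T)\le4$.

\subsection{AdaGrad with linked step-sizes}

The update in Theorem~\ref{thm:new} adds the outer product of the summed gradient to $G_t$. For one-sided Shampoo, \citet{jiang} use a smoothing of this kind to avoid projections. Here it also removes the need for the increments of $H_t^{-1}$ to lie in the structure, which can fail for ratio cones.

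\begin{proof}[Proof of Theorem~\ref{thm:new}]
Inversion exchanges $\vee$ and $\wedge$. So $\cH^{-1}$ satisfies (d), and it is convex by Theorem~\ref{thm:main}.

Let $W\in\cone$ satisfy $W\succeq\theta\theta\tr$, and let $H=P(W)$. For $A\in\cH^{-1}$ and $s\ge0$ we have $H^{-1}+sA\in\cH^{-1}$. Differentiating the objective at $s=0$ gives
\[
\Tr(A)\ge HWH\bullet A\ge(H\theta)\tr A(H\theta)~.
\]
Thus $\|P(W)\theta\|_\cH\le1$, and the iterates lie in $\cX$.

Put $W_t=G_t+\theta_t\theta_t\tr$. Fix $t$, write $g=g_t$, and define
\[
\psi(s)=N\big(G_{t-1}+s^2gg\tr+(\theta_{t-1}+sg)(\theta_{t-1}+sg)\tr\big)~.
\]
The function $(y,A)\mapsto y\tr A^{-1}y$ is jointly convex and $\cH^{-1}$ is convex, so $\psi$ is convex. We have $\psi(0)=N(W_{t-1})$ and $\psi(1)=N(W_t)$. Since $\nabla N=\frac12P$, we also have $\psi'(0)=-g\cdot x_t/\rho$. Therefore
\begin{align*}
g\cdot x_t/\rho+N(W_t)-N(W_{t-1})
&\le\psi(1)+\psi(-1)-2\psi(0)\\
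&\le2\big(N(W_{t-1}+2gg\tr)-N(W_{t-1})\big)\\
&\le4\big(N(W_{t-1}+gg\tr)-N(W_{t-1})\big)\\
&\le4\big(N(G_t)-N(G_{t-1})\big)~.
\end{align*}
The first step uses convexity of $\psi$, and the next two use concavity of $N$. The last holds because $W_{t-1}\succeq G_{t-1}$ and $\nabla N$ is decreasing. Summing over $t$, with $W_0=G_0$, gives
\[
\sum_{t=1}^Tg_t\cdot x_t+\rho N(W_T)\le4\rho N(G_T)~.
\]
For $x^\star\in\cX$ and $H=P(W_T)$, we have $-\theta_T\cdot x^\star\le\|\theta_T\|_H\|x^\star\|_{H^{-1}}\le\rho N(W_T)$. Together with the convexity of the losses, this proves the upper bound.

For the lower bound, let $\cH$ be a ratio cone and put $v_i=(\sum_tg_{t,i}^2)^{1/2}$. Then $N(\sum_tg_tg_t\tr)=N(vv\tr)$, since only the diagonal matters. Let $W=vv\tr+\delta I$ and $y=\rho P(W)v$. This vector is nonnegative and lies in $\cX$. Monotonicity gives $P(W)\preceq\delta^{-1/2}I$, so
\[
v\cdot y=\rho\big(N(W)-\delta\Tr(P(W))\big)\ge\rho\big(N(vv\tr)-d\sqrt\delta\big)~.
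\]
With random signs $\sigma_t$, every algorithm has expected loss zero. The set $\cX$ is invariant under sign changes of the coordinates. The expected regret is thus at least
\[
\sum_iy_i\,\mathbb E\Big|\sum_t\sigma_tg_{t,i}\Big|\ge\frac{v\cdot y}{\sqrt2}~,
\]
by Khintchine's inequality \citep{szarek}. Now let $\delta\to0$.
\end{proof}

As an example, order the features from frequent to rare and require $h_1\le\cdots\le h_d$. Then $P(G)=\diag(\hat\gamma)^{-1/2}$, where $\hat\gamma$ is the nonincreasing least squares fit to the diagonal of $G$ \citep{barlow}. A round therefore takes $O(d)$ time. The norm is
\[
\|x\|_\cH^2=\max_j\frac1j\sum_{i\le j}x_i^2~.
\]
If $\sum_tg_{t,i}^2=T/i^2$, the regret on the unit ball is $O(\sqrt T\log d)$ for small $\eps$. This ball has radius $\sqrt d$ in both $\ell_2$ and $\ell_\infty$. So the bounds of \citet{gks} for full, diagonal and scalar AdaGrad are all $\Omega(\sqrt{dT})$.

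\section{Brief Discussion}

Within AdaReg, step-sizes can be linked by arbitrary bounds on their ratios, while a dense block of rank at least three admits no constraint at all. For instance, a bound on the condition number preserves monotonicity for diagonal matrices and for $2\times2$ matrices. Any finite bound larger than one destroys it for full $3\times3$ matrices.

Two cases remain undecided for the AdaGrad potential. We have not determined which non-convex rank-two cones are monotone, although by Corollary~\ref{cor} they can improve $N(G)$ by at most a factor of $\sqrt2$. We have also not classified cones that omit the identity. Finally, Theorem~\ref{thm:regret} concerns AdaReg and its exact bound. On a non-monotone structure, AdaReg may satisfy a weaker bound, and other algorithms may do better.

\begin{thebibliography}{99}
\small

\bibitem[Allamigeon et~al.(2016)]{allamigeon}
X.~Allamigeon, S.~Gaubert, N.~Stott, E.~Goubault, and S.~Putot. A scalable algebraic method to infer quadratic invariants of switched systems. \emph{ACM Transactions on Embedded Computing Systems}, 15(4), 2016.

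\bibitem[Barlow and Brunk(1972)]{barlow}
R.~E. Barlow and H.~D. Brunk. The isotonic regression problem and its dual. \emph{Journal of the American Statistical Association}, 67, 1972.

\bibitem[Devvrit et~al.(2023)]{sonew}
F.~Devvrit, S.~S. Duvvuri, R.~Anil, V.~Gupta, C.-J. Hsieh, and I.~Dhillon. A computationally efficient sparsified online Newton method. In \emph{NeurIPS}, 2023.

\bibitem[Duchi et~al.(2011)]{duchi}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Effros and St{\o}rmer(1979)]{effros}
E.~G. Effros and E.~St{\o}rmer. Positive projections and Jordan structure in operator algebras. \emph{Mathematica Scandinavica}, 45, 1979.

\bibitem[Faraut and Kor\'anyi(1994)]{faraut}
J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

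\bibitem[Gupta et~al.(2017)]{gks}
V.~Gupta, T.~Koren, and Y.~Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

\bibitem[Gupta et~al.(2018)]{shampoo}
V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: Preconditioned stochastic tensor optimization. In \emph{ICML}, 2018.

\bibitem[Hazan et~al.(2007)]{hazan}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Jensen(1988)]{jensen}
S.~T. Jensen. Covariance hypotheses which are linear in both the covariance and the inverse covariance. \emph{Annals of Statistics}, 16, 1988.

\bibitem[Jiang et~al.(2026)]{jiang}
R.~Jiang, Z.~Mhammedi, M.~Mohri, and A.~Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

\bibitem[Jordan et~al.(1934)]{jnw}
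P.~Jordan, J.~von Neumann, and E.~Wigner. On an algebraic generalization of the quantum mechanical formalism. \emph{Annals of Mathematics}, 35, 1934.

\bibitem[Kovalev(2025)]{kovalev}
D.~Kovalev. SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803, 2025.

\bibitem[McMahan and Streeter(2010)]{mcmahan}
H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.

\bibitem[N\'emeth and N\'emeth(2013)]{nemeth13}
A.~B. N\'emeth and S.~Z. N\'emeth. Lattice-like operations and isotone projection sets. \emph{Linear Algebra and its Applications}, 439, 2013.

\bibitem[N\'emeth and N\'emeth(2014)]{nemeth14}
A.~B. N\'emeth and S.~Z. N\'emeth. Lattice-like subsets of Euclidean Jordan algebras. arXiv preprint, 2014.

\bibitem[Rockafellar(1970)]{rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

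\bibitem[Szarek(1976)]{szarek}
S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58, 1976.

\bibitem[Topkis(1976)]{topkis76}
D.~M. Topkis. The structure of sublattices of the product of $n$ lattices. \emph{Pacific Journal of Mathematics}, 65, 1976.

\bibitem[Topkis(1978)]{topkis78}
D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.

\bibitem[Xie et~al.(2025)]{xie}
S.~Xie, T.~Wang, S.~Reddi, S.~Kumar, and Z.~Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

\end{thebibliography}

\appendix

\section{Classical tools}\label{app}

\paragraph{Convexity.}
\begin{enumerate}[label=(C\arabic*)]
\item A finite convex function on an open convex set is differentiable on a dense subset. Its subdifferential at any point is the closed convex hull of the limits of gradients at nearby points \citep[Theorems~25.5 and~25.6]{rock}. The same holds for concave functions and supergradients.

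\item A closed subset of a Euclidean space that admits a continuous choice of nearest points is convex. Indeed, the nearest points to $y$ are subgradients of the convex function $y\mapsto\max_z\{\langle y,z\rangle-\frac12\langle z,z\rangle\}$, where $z$ ranges over the set. By (C1) and continuity, they are unique. The Bunt--Motzkin theorem states that a closed set with unique nearest points is convex.

\item A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique \citep[Theorem~18.8]{rock}. At such a point $y_0$, the tangent cone is a half-space. Hence, if $v$ has negative inner product with the outer normal, then $y_0+sv$ lies in the set for small $s>0$.
\end{enumerate}

\paragraph{Jordan algebras.}
Let $\cJ\subseteq\cS$ be a Jordan algebra. A nonzero projection in $\cJ$ is \emph{minimal} if it is not a sum of two nonzero projections in $\cJ$. Facts (J1)--(J4) can be found in \citet[Chapters~II--IV]{faraut}. Fact (J5) is the classification of \citet{jnw}, in the matrix form used by \citet{jensen}.
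\begin{enumerate}[label=(J\arabic*)]
\item If $X,Y\in\cJ$, then $XYX$ and every function of $X$ lie in $\cJ$.

\item Every resolution in $\cJ$ can be refined to a frame. In particular, every element of $\cJ$ is a linear combination of the members of some frame.

\item There is a resolution $z_1,\ldots,z_m$ in $\cJ$, commuting with all of $\cJ$, such that $\cJ=\bigoplus_lz_l\cJ$ and each $z_l\cJ$ is a simple Jordan algebra on the range of $z_l$. Every minimal projection lies in one of these simple blocks. All frames of a simple block have the same size, called its \emph{rank}.

\item If $e,f$ are orthogonal minimal projections in one simple block, then there is $w\in\cJ$ with $w=ewf+fwe$ and $w^2=e+f$.

\item A simple block of rank one consists of the multiples of its identity. A simple block of rank two is spanned by its identity and at least two anticommuting symmetric involutions. In a suitable orthonormal basis, a simple block of rank $r\ge3$ consists of the matrices $X\oplus\cdots\oplus X$, where $X$ is the real form of an $r\times r$ Hermitian matrix over $\reals$, $\mathbb C$ or the quaternions.
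\end{enumerate}

\paragraph{Mirror descent.}
\begin{enumerate}[label=(M)]
\item For any $H_1,\ldots,H_T\in\cone$ and $x^\star\in\cX$, the update in step (3) of Algorithm~1 satisfies
\[
\sum_{t=1}^Tg_t\bullet(x_t-x^\star)\le\frac12\sum_{t=1}^T\|g_t\|_{H_t}^2+\frac12\sum_{t=1}^T\Big(\|x_t-x^\star\|^2_{H_t^{-1}}-\|x_{t+1}-x^\star\|^2_{H_t^{-1}}\Big)~.
\]
This is Lemma~3 of \citet{gks}, applied in $\reals^{dk}$.
\end{enumerate}

\end{document}
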